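# Sharp Variable Selection Thresholds in Clustered Normal Regression When Only Low-Dimensional Margins Are Specified

Claude

*Autonomous unpublished manuscript*

A composite likelihood commits the analyst to some low-dimensional margins and leaves the joint law open. We determine what this costs in variable selection. The setting is sparse linear regression with $n$ independent clusters of size $m$ and $P$ independent standard normal covariates, where $n$, $m$ and $P$ diverge. The error margins of order $k\ge2$ are normal with a known correlation matrix whose eigenvalues are bounded away from zero. The joint law is otherwise arbitrary. Under nonnegative exchangeable correlation, the number of clusters needed for exact selection is, to first order,
$$\max\left\{\frac{2\log P}{\mu^2},\ \frac{\log\min(P,m)}{D_k(\mu)}\right\}.$$
Here $\mu$ is the standardized signal per cluster, and $D_k$ is a moment-constrained Kullback–Leibler divergence, explicit for $k=2$. A polynomial-time criterion attains this bound for general correlation matrices. The first term is the threshold of the full normal model. In this setting, pairwise margins therefore lose nothing once $n/\log m\to\infty$. We also give laws with correct margins under which the composite likelihood BIC overfits and the new criterion is consistent.

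KEY WORDS: Composite likelihood; Exact recovery; Marginal model; Minimax threshold; Pairwise likelihood.

## 1. INTRODUCTION

Composite likelihoods (Lindsay 1988; Cox and Reid 2004) are used because they are cheap to evaluate and because they need only a partial model. A pairwise analysis specifies bivariate distributions and treats higher-order dependence as a nuisance. The efficiency and robustness of such analyses are central concerns of the field (Varin, Reid, and Firth 2011; Xu and Reid 2011).

Gao and Song (2010) brought these concerns to high-dimensional model selection. Building on Varin and Vidoni (2005) and Chen and Chen (2008), they introduced a composite likelihood BIC (CL-BIC). They proved that it finds a true marginal model of bounded size among polynomially many parameters. In their simulations for the exchangeable normal model, the pairwise criterion clearly outperformed the univariate one and nearly reproduced the full likelihood. This suggests a question that a consistency theorem cannot answer: is knowledge of the bivariate margins worth as much, for selection, as knowledge of the joint law?

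Later work has not, to our knowledge, settled it. Gao and Carroll (2017) allowed models of growing size $s$, under cumulant conditions on the cluster scores and $s^4\log P=o(n)$. Ng and Joe (2014) compared composite and full likelihood criteria in fixed dimension. Belloni, Chernozhukov, Hansen, and Kozbur (2016) and Li, Cai, and Li (2022) obtained rates for clustered Lasso estimators. Their respective assumptions are higher-moment conditions on cluster scores and a sub-Gaussian mixed model. When clusters are large, such conditions restrict the joint law and do not follow from the bivariate margins. Sharp selection thresholds are available for independent errors (Wainwright 2009; Ndaoud and Tsybakov 2020).

We work in the normal linear marginal model with independent Gaussian covariates and have three goals: (1) to find a criterion that is consistent under every joint law with the specified margins, including when $\log P$ far exceeds $n$; (2) to show, for exchangeable and related correlation structures, that no method needs fewer clusters to first order; and (3) to compare univariate, pairwise, higher-order and full specifications.

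Several ingredients have earlier sources. Robust testing between moment classes was studied by Pandit, Meyn, and Veeravalli (2004), and the two-moment divergence was computed by Nishiyama and Sason (2020). When $\log P$ is small relative to $n$, we use Catoni's (2012) method with an inequality from Delyon (2009). For larger $P$, we control a data-dependent projection by its entropy, in the spirit of Russo and Zou (2016). We then use a replication argument related to stability selection (Meinshausen and Bühlmann 2010). The lower bound hides moment-matching laws in random directions, as in Diakonikolas, Kane, and Stewart (2017). It then makes the margins exactly normal by a continuous analogue of the corrections of Alon, Goldreich, and Mansour (2003) and O'Donnell and Zhao (2018).

Section 2 defines the model and the criterion. Section 3 states the threshold, Section 4 makes the comparisons, and Section 5 discusses limitations. Proofs are in the Appendix.

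## 2. MARGINAL MODELS AND A TWO-PENALTY CRITERION

### 2.1 Marginal Models of Order $k$

We observe independent and identically distributed clusters
$$Y_i=X_i\beta+\epsilon_i,\qquad i=1,\ldots,n.$$
The $m\times P$ matrix $X_i$ has independent $N(0,1)$ entries and columns $x_{ip}$. Let $\Sigma$ be a known correlation matrix, and fix $k\ge2$. The *marginal model of order $k$*, denoted by $\mathcal Q_k$, consists of all laws for which
$$\epsilon_{i,A}\mid X_i\sim N(0,\Sigma_A)\qquad\text{for every }A\subseteq\{1,\ldots,m\}\text{ with }|A|\le k. \tag{1}$$
These are exactly the laws under which all marginal likelihood components of order at most $k$ are correct. The unspecified part of the law may depend on $X_i$ and $\beta$. The *full model* is the member with $\epsilon_i\mid X_i\sim N(0,\Sigma)$.

Let $T$ be the support of $\beta$. For a constant $B$, an integer $K\ge1$ and $0<t\le B$, put
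$$\mathcal B(t)=\{\beta:\ |T|\le K,\ \|\beta\|\le B,\ |\beta_p|\ge t\text{ for }p\in T\},$$
where $\|\cdot\|$ is the Euclidean norm. The risk of a selector $\hat s$ is
$$\mathcal R_k(\hat s)=\sup_{\beta\in\mathcal B(t)}\ \sup_{\mathcal Q_k}\ \Pr(\hat s\ne T).$$
In the full model, one cluster carries Fisher information $\mathcal I=\operatorname{tr}(\Sigma^{-1})$ about each coefficient. We call $\mu=t\sqrt{\mathcal I}$ the signal per cluster.

### 2.2 The Marginal Divergence

Condition (1) determines the first $k$ moments of every statistic linear in $Y_i$. Accordingly, define
$$D_k(\mu)=\inf \mathrm{KL}(Q\,\|\,R), \tag{2}$$
where $Q$ and $R$ have the same first $k$ moments as $N(\mu,1)$ and $N(0,1)$, respectively. Theorem 2 of Nishiyama and Sason (2020) shows that, for prescribed unequal means and prescribed variances, the minimum is attained by laws on two common points. With unit variances this gives
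$$D_2(\mu)=\frac{2\mu}{\sqrt{\mu^2+4}}\operatorname{arsinh}(\mu/2). \tag{3}$$

Let $r=2\lfloor k/2\rfloor$ and $Z\sim N(0,1)$. Let $\mathcal M$ be the set of laws whose first $r-1$ moments are those of $Z$ and whose $r$th moment is at most $EZ^r$. Put $f_\infty(z)=\log\{(1+z^r)/(2+EZ^r)\}$.

**Lemma 1.** (a) We have $D_k=D_r$ and $D_2(\mu)\le D_k(\mu)\le\mu^2/2$. The function $D_k$ is continuous and nondecreasing on $(0,\infty)$. Moreover, $D_k(\mu)\sim\mu^2/2$ as $\mu\to0$, and $D_k(\mu)\sim r\log\mu$ as $\mu\to\infty$.

(b) For every $\eta\in(0,1)$ there are a constant $\mu_1$ and a finite family $\mathcal H$ with the following properties.

- The family consists of $f_\infty$ and bounded Lipschitz functions, and is closed under $z\mapsto-z$.
- Every $f\in\mathcal H$ satisfies $\sup_{\nu\in\mathcal M}\int e^f d\nu<1$.
- If $\eta\le\mu\le\mu_1$, some bounded $f\in\mathcal H$ satisfies, for all $\nu\in\mathcal M$,
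$$\int f(\mu+z)\,d\nu(z)\ge(1-\eta)D_k(\mu). \tag{4}$$
- If $\mu\ge\mu_1$, then (4) holds for $f=\min(f_\infty,r\log\mu)$ and every centered $\nu$ with variance at most 2.

### 2.3 The Criterion

Fix a tolerance $\varepsilon\in(0,1)$, set $\eta=\varepsilon/12$, and take $\mathcal H$ from Lemma 1.

We first form a pilot estimate from two disjoint groups of $n_0=\lceil(nK\log P/m)^{1/2}\rceil$ clusters. With $M=n_0m$, let $c^{(1)}$ and $c^{(2)}$ be the values of $M^{-1}\sum X_i'Y_i$ in the two groups. Let $J_0$ index the $\min(P,\lfloor M/\log P\rfloor)$ entries of $c^{(1)}$ that are largest in absolute value. Set $\tilde\beta_p=c_p^{(2)}$ on $J_0$ and $\tilde\beta_p=0$ elsewhere.

On the remaining $n_1=n-2n_0$ clusters, compute
$$a_i=\mathcal I^{-1/2}\Sigma^{-1}(Y_i-X_i\tilde\beta),\qquad z_{ip}=\sqrt{\mathcal I}\,\tilde\beta_p+x_{ip}'a_i.$$
Sums over $i$ below refer to these clusters. Put $\lambda=(2\log P/n_1)^{1/2}$ and
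$$\psi_0(u)=\log(1+v+v^2/3)\ \text{ with }v=\max(u,-3/2),\qquad \psi_1(u)=\max(u,-1/\eta).$$

If $\lambda\le\eta$, select $p$ when
$$\max_\pm\sum_i\psi_0(\pm\lambda z_{ip})\ge(5/6+\eta)\,2\log P. \tag{5}$$
If $\lambda>\eta$, select $p$ when both of the following hold:
$$\max_\pm\sum_i\psi_1(\pm\lambda z_{ip})\ge(1+2\eta)\,2\log P, \tag{6}$$
$$\max_{f\in\mathcal H}\ \min_l\ \sum_{i\ne l}f(z_{ip})\ge\log\{n^3\min(P,m\log P)\}. \tag{7}$$

Test (6) treats the scores as Gaussian and charges the usual penalty for the model space. Test (7) trusts only their moments, discards the most favorable cluster, and charges a penalty governed by $\min(P,m)$. This smaller penalty suffices because $m$ responses can move only a limited number of the $P$ scores away from Gaussian behavior.

Denote the selected set by $\hat s_\varepsilon$. It does not use $t$, and its computation takes time polynomial in $n$, $m$ and $P$.

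## 3. MODEL SELECTION CONSISTENCY

The quantities $m$, $P$, $K$, $t$ and $\Sigma$ may depend on $n$.

**Assumption 1.** As $n\to\infty$, we have $m\to\infty$, $P\to\infty$, $K\log P=o(nm)$ and $\log K=o\{\min(n,\log P)\}$.

The dimension is thus limited by the total number of observations $nm$. The number of clusters may diverge arbitrarily slowly.

**Assumption 2.** The smallest eigenvalue $\sigma^2$ of $\Sigma$ is bounded away from zero.

Under this assumption, $m\le\mathcal I\le m/\sigma^2=O(m)$. The next assumption is needed only for the lower bound.

**Assumption 3.** We have $\sigma^2\mathcal I/m\to1$.

This holds when all but $o(m)$ eigenvalues equal the smallest one. Examples are nonnegative exchangeable correlation, and factor structures with $o(m)$ factors and a common residual variance.

Write $P\wedge m=\min(P,m)$, and define
$$n_{\rm full}=\frac{2\log P}{\mu^2},\qquad n_k^*=\max\left\{n_{\rm full},\ \frac{\log(P\wedge m)}{D_k(\mu)}\right\}. \tag{8}$$

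**Theorem 1.** Under Assumptions 1 and 2, if $n\ge(1+\varepsilon)n_k^*$, then $\mathcal R_k(\hat s_\varepsilon)\to0$. In the full model, $n\ge(1+\varepsilon)n_{\rm full}$ suffices for the existence of a selector that is uniformly consistent over $\mathcal B(t)$.

The converse applies to all selectors, whatever their computational cost.

**Theorem 2.** Under Assumptions 1–3, if $n\le(1-\varepsilon)n_k^*$, then
$$\inf_{\hat s}\mathcal R_k(\hat s)\to1.$$
If $n\le(1-\varepsilon)n_{\rm full}$, the same conclusion holds within the full model and without Assumption 3.

## 4. COMPARISONS

### 4.1 Pairwise Margins and the Full Likelihood

**Corollary 1.** Suppose that Assumptions 1 and 2 hold and $n/\log(P\wedge m)\to\infty$. If $n\ge(1+\varepsilon)n_{\rm full}$, then $\mathcal R_2(\hat s_{\varepsilon/2})\to0$.

*Proof.* By (3), there is $\mu_0>0$ such that $D_2(\mu)\ge(1-\varepsilon/4)\mu^2/2$ for $\mu\le\mu_0$. For such $\mu$ we get $nD_2(\mu)\ge(1+\varepsilon/2)\log P$. For larger $\mu$, the quantity $nD_2(\mu)\ge nD_2(\mu_0)$ dominates $\log(P\wedge m)$. Apply Theorem 1. ∎

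In this regime, knowing that the joint law is normal does not improve even the leading constant.

With fewer clusters there can be a real loss. Under Assumptions 1–3 and $P\le m$, the pairwise model needs $\mu^2/\{2D_2(\mu)\}$ times as many clusters as the full model. Table 1 evaluates this ratio from (3).

*Table 1. Ratio of required numbers of clusters when $P\le m$*

| $\mu$ | 0.5 | 1 | 2 | 4 | 10 |
|---|---|---|---|---|---|
| $n_2^*/n_{\rm full}$ | 1.04 | 1.16 | 1.60 | 3.10 | 11.0 |

Once $P$ exceeds $m$, further covariates increase only the first term in (8).

### 4.2 Margins of Other Orders

Since $D_3=D_2$, trivariate margins give the same threshold as bivariate margins under Assumptions 1–3. The same is true of every odd order and the even order below it. For large $\mu$, margins of even order $k$ divide the second term of (8) by approximately $k/2$, relative to pairwise margins.

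Univariate margins can be far less informative. Put $h^2=1/\{4\log(nm)\}$, and give the first two covariates independent $N(0,h^2)$ random slopes in each cluster. With probability tending to one, these slopes contribute conditional variance at most one to every response. Independent normal noise can then complete each margin to $N(0,1)$; in a cluster where this fails, use independent errors.

The data are then no more informative than the $n$ pairs of slopes, up to an event of vanishing probability. Distinguishing $\beta=te_1$ from $\beta=te_2$ consistently therefore requires $nt^2\log(nm)\to\infty$. By contrast, $t^2$ of order $\log P/(nm)$ suffices in Corollary 1.

### 4.3 The Composite Likelihood BIC

Suppose that $\Sigma$ is the identity and $\beta=0$. The univariate and pairwise log-likelihoods are then multiples of the Gaussian log-likelihood. Their effective degrees of freedom are the same multiples of $|s|$. Both versions of CL-BIC therefore minimize
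$$\mathrm{RSS}(s)+|s|(\log n+2\gamma\log P), \tag{9}$$
where RSS is the residual sum of squares.

**Proposition 1.** Let $\Sigma$ be the identity, $\beta=0$, $P=m\to\infty$, $\log m=o(n)$ and $n=m^{o(1)}$. For each fixed $k\ge2$ there are laws in $\mathcal Q_k$ such that, for every fixed $\gamma$, criterion (9) prefers some one-variable model to the true model with probability tending to one.

Corollary 1 applies in this regime with $K=1$, so the failure is avoidable. The proposition does not conflict with Gao and Song (2010), whose cumulant conditions restrict the joint law beyond (1).

## 5. CONCLUDING REMARKS

Formula (8) separates two costs. Searching among $P$ covariates is paid for at the rate of the full likelihood. Ignorance of the joint law is paid for at the slower rate $D_k$, but only on about $\min(P,m)$ covariates. Hence bivariate margins can replace the joint law whenever the number of clusters is large relative to the logarithm of their size.

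The results are first order and asymptotic. They assume a linear mean, a known $\Sigma$, and independent Gaussian covariates. For matrices that violate Assumption 3, we have not proved that the second term of (8) is necessary. Exact thresholds for discrete margins, such as those of the multivariate probit model, remain open.

## APPENDIX

Positive constants $c$ and $C$ may depend on $k$, $\varepsilon$, $B$ and the bound in Assumption 2. Besides Hoeffding's and Bernstein's inequalities, we use two standard facts.

- An $a\times b$ standard Gaussian matrix has operator norm above $\sqrt a+\sqrt b+s$ with probability at most $e^{-s^2/2}$ (Davidson and Szarek 2001).
- A law at divergence $h$ from $N(0,I)$ can be coupled to $N(0,I)$ with mean squared distance at most $2h$ (Talagrand 1996).

### A.1 Proof of Lemma 1

The set $\mathcal M$ is convex and weakly compact. Let $\bar D(\mu)$ be the minimum of $\mathrm{KL}(Q\|R)$ over $R\in\mathcal M$ and translates $Q$, by $\mu$, of members of $\mathcal M$. Lower semicontinuity of KL shows that the minimum is attained and that $\bar D$ is lower semicontinuous. Clearly $\bar D\le D_r\le D_{r+1}\le\mu^2/2$.

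Call $(Q,R)$ a *$\mu$-pair* if both laws are finitely supported and have the first $r+1$ moments of $N(\mu,1)$ and $N(0,1)$, respectively.

**Lemma A.1.** (i) Given $\mu_0,\delta>0$, every $\mu$ in some neighborhood of $\mu_0$ has a $\mu$-pair with $\mathrm{KL}(Q\|R)\le\bar D(\mu_0)+\delta$. The supports, and $|\log(dQ/dR)|$ on the support of $Q$, are bounded uniformly over this neighborhood.

(ii) Every sufficiently large $\mu$ has a $\mu$-pair supported in $[-2\mu,2\mu]$ with $dQ/dR\le C\mu^r$.

*Proof.* Let $G$ be the Gauss–Hermite quadrature law with $r+2$ nodes. It has positive weights and the first $r+1$ normal moments. The Vandermonde matrix is invertible, so every nearby moment vector is realized by nearby weights on the same nodes.

(i) Start with a pair attaining $\bar D(\mu_0)$, and round both laws toward zero onto a common finite grid. The divergence does not increase. For a sufficiently fine and wide grid, the first $r$ moments change arbitrarily little.

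For each law, take $a>0$ close to the deficit in its $r$th moment, and let $b$ be the signed deficit in its $(r+1)$th moment. Add masses $(aL^{-r}\pm bL^{-r-1})/2$ at $\pm L$ and renormalize. As $L\to\infty$, these masses vanish and their ratios between the two laws stay bounded. We obtain finitely supported $Q',R'$ with divergence at most $\bar D(\mu_0)+\delta/2$ and with their first $r+1$ moments arbitrarily close to the targets.

Let $S$ consist of the nodes of $G$ and their translates by $\mu_0$. By the Vandermonde argument, all moment vectors in fixed neighborhoods of the two targets are realized by laws on $S$ whose weights all exceed some $c>0$. Choose $\alpha\in(0,1)$ with $\alpha\log(1/c)\le\delta/2$.

If $Q',R'$ are accurate enough and $\mu$ is close enough to $\mu_0$, mixing in such laws with weight $\alpha$ corrects all the moments exactly. Joint convexity of KL gives the divergence bound. The supports are fixed and the nonzero weights are bounded below, which gives the remaining assertions.

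(ii) Let $Q$ be the translate of $G$ by $\mu$, let $\check Q$ be its reflection, and set $q=c\mu^{-r}$. The measure $q(Q+\check Q)$ has zero odd moments, and its even moments up to order $r$ are $O(c)$. For small $c$, we can therefore choose $R_1$ on the nodes of $G$ so that $R=(1-2q)R_1+q(Q+\check Q)$ has the required moments. Then $dQ/dR\le1/q$. ∎

Part (i) and lower semicontinuity show that $\bar D=D_r=D_{r+1}$ and that this function is continuous. For $0<a<1$, the random map $z\mapsto az+\sqrt{1-a^2}\,Z$ takes a pair admissible in (2) at $\mu$ to one admissible at $a\mu$. Monotonicity follows by data processing. The behavior at zero follows from (3) and $D_2\le D_k\le\mu^2/2$.

If $\nu$ is centered with variance at most 2 and $\mu$ is large, Chebyshev's inequality gives
$$\int\min\{f_\infty(\mu+z),r\log\mu\}\,d\nu\ge(1-8/\mu^2)\,r\log(\mu/2)-C.$$
Combine this with $\mathrm{KL}(Q\|R)\ge\int f\,dQ-\log\int e^f dR$ and Lemma A.1(ii). We obtain $D_k(\mu)\sim r\log\mu$ and the last assertion of (b), for a suitable $\mu_1$.

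For $\eta\le\mu\le\mu_1$, use the representation
$$\mathrm{KL}(Q\|R)=\sup_f\left\{\int f\,dQ-\int e^f dR+1\right\},$$
with $f$ bounded and Lipschitz. The expression is concave in $f$, and continuous and affine in $(Q,R)$. The minimax theorem on the compact set defining $\bar D$, together with $\log x\le x-1$, gives one $f$ such that
$$\min_Q\int f\,dQ-\max_R\log\int e^f dR\ge(1-\eta/2)D_k(\mu).$$
Subtract from $f$ a constant slightly larger than the maximum above. Then $\max_R\int e^f dR<1$, and (4) holds throughout a neighborhood of $\mu$. Take a finite subcover, and add the reflections and $f_\infty$. ∎

### A.2 Proof of Theorem 1

Consider an arbitrary sequence of parameters in $\mathcal B(t)$ and laws in $\mathcal Q_k$. Assumption 1 gives $n_1\sim n$ and $K\log P=o(M)$.

*Step 1: the pilot estimate.* Each $c_p^{(j)}$ has mean $\beta_p$ and variance $(1+\|\beta\|^2+\beta_p^2)/M$. Let $L=|J_0|$. Since $P^L\le e^M$, with probability tending to one every $L$-column submatrix of the first group's design has norm at most $4\sqrt M$. Hence $\|c^{(1)}_{J_0}\|=O_p(1)$.

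If $L<P$, it follows that the largest squared entry of $c^{(1)}$ outside $J_0$ is $O_p(1/L)$. Thus $\|\beta_{T\setminus J_0}\|^2=O_p(K\log P/M)$. By independence of the two groups, the squared error on $J_0$ is $O_p(L/M)=O_p(1/\log P)$.

Therefore $\Delta=\beta-\tilde\beta$ satisfies $\|\Delta\|=o_p(1)$. From now on we condition on pilot data for which $\|\Delta\|$ is below a deterministic sequence tending to zero.

*Step 2: moments of the scores.* Write $z_{ip}=\mu_p+w_{ip}$, where $\mu_p=\sqrt{\mathcal I}\beta_p$ and
$$w_{ip}=\mathcal I^{-1/2}\{x_{ip}'\Sigma^{-1}(\epsilon_i+X_i\Delta)-\mathcal I\Delta_p\}.$$
By (1), the first $k$ moments of $w_{ip}$ are the same as in the full model. In that model, pass to an eigenbasis of $\Sigma$. Then $w_{ip}$ is a sum of $m$ independent centered terms with subexponential norms $O(m^{-1/2})$, and its variance is
$$1+(\|\Delta\|^2+\Delta_p^2)\operatorname{tr}(\Sigma^{-2})/\mathcal I=1+o(1).$$
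Its cumulants of each fixed order above two tend to zero.

Consequently, under $\mathcal Q_k$, the variable $w_{ip}$ is centered and its first $k$ moments converge to those of $Z$, uniformly in $p$. All weak limit points of these laws lie in $\mathcal M$. Eventually, for every $p$ and every $f\in\mathcal H$,
$$Ee^{f(w_{ip})}\le1, \tag{A.1}$$
and (4) holds for the law of $w_{ip}$ with $1-2\eta$ in place of $1-\eta$.

This representation also proves the assertion about the full model. Since $\log P=o(nm)$, Bernstein's inequality there gives
$$\Pr\Big(n_1^{-1/2}\Big|\sum_iw_{ip}\Big|>s\Big)\le2e^{-\{1-o(1)\}s^2/2}\qquad\text{for }s=O(\sqrt{\log P}).$$
As $\log K=o(\log P)$, thresholding $|n_1^{-1}\sum_i z_{ip}|$ at $(1+\eta)\lambda$ is consistent when $n\ge(1+\varepsilon)n_{\rm full}$.

*Step 3: no underfitting.* Let $p\in T$, and assume by symmetry that $\mu_p>0$. Eventually $\mu_p\ge\mu\ge\mu_*:=(1+4\eta)\lambda$.

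Both $\psi_0$ and $\psi_1$ are nondecreasing, Lipschitz and bounded below. Moreover,
$$u-u^2/6\le\psi_0(u)\le\log(1+u+u^2/3). \tag{A.2}$$
Indeed, $\log(1+u+u^2/3)-u+u^2/6$ vanishes at zero and has derivative $u^3/\{9(1+u+u^2/3)\}$. For $u<-3/2$, use the facts that $1+u+u^2/3$ is minimized at $-3/2$ and that $u-u^2/6$ is increasing there.

Set $U_i=\psi\{\lambda(\mu_*+w_{ip})\}\le\psi(\lambda z_{ip})$, with $\psi=\psi_0$ or $\psi_1$ according to the case. If $\lambda\le\eta$, then (A.2) gives $EU_i\ge(5/6+3\eta)\lambda^2$ eventually. If $\lambda>\eta$, then $EU_i\ge(1+4\eta)\lambda^2$.

In both cases $\operatorname{var}U_i\le C\lambda^2$ and $EU_i-U_i\le C(1+\lambda^2)$. Recall that $n_1\lambda^2=2\log P$. By the one-sided Bernstein inequality, the relevant test, (5) or (6), fails with probability at most
$$\exp\{-cn_1\lambda^2/(1+\lambda^2)\}\le\exp\{-c'\min(n,\log P)\}.$$

It remains to verify (7) when $\lambda>\eta$. Choose $f$ from Lemma 1(b) at $\mu_p$, using the truncated form of $f_\infty$ if needed. Its range has length $O\{D_k(\mu_p)\}$, and $Ef(z_{ip})\ge(1-2\eta)D_k(\mu_p)$. By Hoeffding's inequality, with probability at least $1-e^{-cn}$ the left side of (7) is at least
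$$(1-3\eta)nD_k(\mu_p)\ge(1-3\eta)nD_k(\mu).$$

The right side of (7) is at most $\log(P\wedge m)+3\log n+\log\log P$. Here $\log P\le n\mu^2$ and $D_k(\mu)\ge c\log(2+\mu)$, so the last two terms are $o\{nD_k(\mu)\}$. Since $(1-3\eta)(1+\varepsilon)>1$, test (7) passes. A union bound over $T$, using Assumption 1, completes this step.

*Step 4: no overfitting when $\lambda\le\eta$.* For $p\notin T$, (A.2) gives
$$Ee^{\psi_0(\pm\lambda z_{ip})}\le1+\{1+o(1)\}\lambda^2/3.$$
By Markov's inequality, (5) holds with probability at most $2P^{-1-2\eta+o(1)}$. Sum over $p$.

*Step 5: no overfitting when $\lambda>\eta$.* Let $x$ be the right side of (7). For $p\notin T$ and a fixed cluster $l$, (A.1) gives
$$\Pr\Big\{\max_{f\in\mathcal H}\sum_{i\ne l}f(z_{ip})\ge x\Big\}\le|\mathcal H|e^{-x}. \tag{A.3}$$
If $P\le m\log P$, a union bound finishes the proof. Assume therefore that $P>m\log P$. Since $|J_0|\le nm$, (A.3) also disposes of $J_0\setminus T$. For the remaining null indices, $z_{ip}=x_{ip}'a_i$. Note that $n=O(\log P)$ and $m\le P$.

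Round $a_i$ to a nearest point $u_i$ of the lattice $P^{-3}\mathbb Z^m$. Then
$$\max_p\sum_i|x_{ip}'(a_i-u_i)|=o_p(1).$$
We have $E\|a_i\|^2=1+o(1)$. Also $\|a_i\|^2\le C\|\epsilon_i+X_i\Delta\|^2/m$, so normality of the univariate margins gives $E\|a_i\|^4\le C$. Hence
$$\sum_i\|u_i\|^2=n_1\{1+o_p(1)\}. \tag{A.4}$$
Let $\pi_u=\Pr(u_i=u)$. Comparison with the lattice law proportional to $e^{-\|u\|^2/2}$ bounds the entropy:
$$\sum_u\pi_u\log(1/\pi_u)\le\tfrac12E\|u_i\|^2+m\log(1+\sqrt{2\pi}P^3)\le Cm\log P.$$

For fixed $u\ne0$, the vector $X_i'u/\|u\|$ is standard normal. Given $u_i=u$, it therefore has density at most $1/\pi_u$ relative to $N(0,I_P)$. Apply Talagrand's inequality for each $u$, independently in each cluster. On an enlarged probability space,
$$X_i'u_i=\|u_i\|(g_i+d_i),\qquad E\|d_i\|^2\le Cm\log P,$$
where $g_i\sim N(0,I_P)$ is independent of $u_i$. When $u_i=0$, take $d_i=0$.

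Call $(l,p)$ *exceptional* if $|d_{lp}|>n_1^{-1/2}$. The expected number of exceptional pairs is at most $Cn^2m\log P$. Whether $(l,p)$ is exceptional depends only on cluster $l$ and its coupling, so it is independent of the event in (A.3). The probability that some null index has an exceptional pair and passes (7) is thus at most
$$Cn^2m\log P\cdot|\mathcal H|e^{-x}=O(1/n).$$

For a remaining null index without an exceptional pair, the Cauchy–Schwarz inequality and (A.4) give, uniformly in $p$,
$$\sum_i\psi_1(\pm\lambda z_{ip})\le\sum_i\psi_1(\pm\lambda\|u_i\|g_{ip})+O_p(\sqrt{\log P}).$$
For every real $s$,
$$Ee^{\psi_1(sZ)}\le e^{s^2/2}+E(-sZ-1/\eta)_+\le e^{s^2/2}+\eta s^2\le e^{(1/2+\eta)s^2}.$$
Condition on all the $u_i$, and use (A.4) and Markov's inequality. The probability that any such index passes (6) is at most $2P^{-2\eta+o(1)}+o(1)$. ∎

### A.3 Making the Margins Exactly Normal

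Fix $a,\delta\in(0,1)$. Let $X=(x_{jp})$ be an $m\times J$ standard Gaussian matrix with $J\le m^{1-\delta}$, and put $V=aX/\sqrt m$. Call $X$ *regular* if $\|V\|_{\rm op}\le1$, $\max|x_{jp}|\le\log m$, and
$$\Big|\sum_{p\le J}\prod_jx_{jp}^{\alpha_j}\Big|\le\sqrt J(\log m)^{k+2} \tag{A.5}$$
for every multi-index $\alpha$ of degree $k+1$ with an entry equal to one.

Given the absolute values of the entries of $X$, the summands in (A.5) have independent symmetric signs. Hoeffding's inequality and the operator norm bound show that $X$ is regular with probability at least $1-1/m$ for large $m$.

**Lemma A.2.** Let $X$ be fixed and regular. Let $\xi_1,\ldots,\xi_J$ be independent, with a common law except for at most one index. Suppose that they have the first $k$ standard normal moments and that $|\xi_p|\le b$, where $1\le b=m^{o(1)}$. Put
$$W=V\xi+(I-VV')^{1/2}g,$$
with $g\sim N(0,I_m)$ independent of $\xi$. For large $m$, the law of $W$ is within total variation distance $m^{-\delta/5}$ of a law whose $k$-dimensional margins are all exactly $N(0,I_k)$. The latter law can be chosen measurably in $X$.

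*Proof. Step 1: expansion of the margins.* Let $M_p(u)=Ee^{u\xi_p-u^2/2}$. Then
$$Ee^{s'W-\|s\|^2/2}=\prod_pM_p\{(V's)_p\}=:\sum_\alpha c_\alpha s^\alpha.$$
For $|A|\le k$ and large $m$, the vector $W_A$ is a bounded random shift of a nondegenerate normal vector with covariance at most $I$. Its density relative to $N(0,I)$ is therefore square integrable. It equals $\sum_{\operatorname{supp}\alpha\subseteq A}c_\alpha\prod_jH_{\alpha_j}$, where $H_d$ is the monic Hermite polynomial.

Put $\tau=\log m$. Replace each coordinate with $|W_j|>\tau$ by an independent draw of $Z$ conditioned on $|Z|>\tau$, and call the resulting law $\Lambda$. In the marginal densities, this replaces $H_d$ by $\bar H_d$, which equals $H_d$ on $[-\tau,\tau]$ and $E\{H_d(Z)\mid|Z|>\tau\}$ elsewhere.

Let $\phi$ be the standard normal density. The identities $H_d(w)=E(w+\mathrm iZ)^d$ and $\int_\tau^\infty H_d\phi=H_{d-1}(\tau)\phi(\tau)$, with the Mills ratio bound, give $\|\bar H_d\|_\infty\le(\tau+\sqrt d)^d$.

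Thus the $A$-margin of $\Lambda$ has relative density $1+\sum_{\emptyset\ne A'\subseteq A}F_{A'}$, where
$$F_A=\sum_{\operatorname{supp}\alpha=A}c_\alpha\prod_{j\in A}\bar H_{\alpha_j}.$$
Each $F_A$ has Gaussian mean zero in each of its arguments.

*Step 2: size of the discrepancies.* We show that, for large $m$,
$$\|F_A\|_\infty\le m^{-|A|/2-\delta/3},\qquad1\le|A|\le k. \tag{A.6}$$
The Taylor coefficients of $M_p$ vanish in degrees $1,\ldots,k$, and are dominated in absolute value by those of $e^{bu+u^2/2}$. Let $\bar M$ be the latter series with degrees $1,\ldots,k$ removed. Its $d$th coefficient is at most $e^{3/2}b^d$. Considering $bu\le1$ and $bu\ge1$ separately gives $\bar M(u)\le e^{5b^2u^2}$ for $u\ge0$.

Let $v=\max|V_{jp}|$ and $\theta=kvb\le m^{-1/2+o(1)}$. The sum of $|c_\alpha|$ over indices of degree $d$ supported in $A$ is at most the coefficient $h_d$ of $s^d$ in $\bar M(kvs)^J$. Degree $d$ therefore contributes at most $h_d(\tau+\sqrt d)^d$ to $\|F_A\|_\infty$. Degrees up to $k$ contribute nothing. There are three remaining ranges.

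- *Degrees above a large constant $d_0$.* Evaluating the series at $s=\sqrt{d/J}/\theta$ gives $h_d\le(e^5\theta\sqrt{J/d})^d$. The contribution is at most $(2e^5\tau\theta\sqrt J)^d\le m^{-\delta d/3}$. We choose $d_0$ so that these degrees contribute at most $m^{-k/2-1}$ in total.
- *Degrees $k+2\le d\le d_0$.* At most $\ell=\lfloor d/(k+1)\rfloor$ factors can be nonconstant, so $h_d\le CJ^\ell\theta^d$. We have $d/2-\ell\ge k/2$. This is immediate for $\ell=1$, and follows from $d\ge\ell(k+1)$ and $k\ge2$ otherwise. The contribution is at most $m^{-k/2-\delta+o(1)}$.
- *Degree $k+1$.* The same bound gives $m^{-(k-1)/2-\delta+o(1)}$, which suffices when $|A|<k$. When $|A|=k$, every relevant $\alpha$ has an entry equal to one. All but one of the $M_p$ have the same coefficient of degree $k+1$. Hence (A.5) bounds the contribution by $\sqrt J\,m^{-(k+1)/2+o(1)}\le m^{-k/2-\delta/2+o(1)}$.

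This proves (A.6).

*Step 3: correction.* Expectations in this step are under $w\sim\Gamma=N(0,I_m)$. Let $F=\sum_{1\le|A|\le k}F_A$.

Fix an even integer $q$ and a set $A$ with $|A|\le k$, and expand $E(F^q\mid w_A)$. A term indexed by $A_1,\ldots,A_q$ vanishes unless every index outside $A$ that occurs does so at least twice. There are $O(m^{s/2})$ such terms with $\sum_j|A_j\setminus A|=s$. By (A.6), uniformly in $w_A$,
$$E(F^q\mid w_A)\le C_qm^{-q\delta/3}.$$

Let $F^\circ$ be $F$ clipped to $[-m^{-\delta/4},m^{-\delta/4}]$, and put $U=F-F^\circ$. Then $E(|U|\mid w_A)\le C_qm^{-q\delta/12}$. Define
$$U_A=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}E(U\mid w_{A'}),\qquad \Psi=F^\circ+\sum_{0\le|A|\le k}U_A.$$
For a sufficiently large fixed $q$, we have $\|\Psi\|_\infty\le\omega:=2m^{-\delta/4}$. By the Hoeffding decomposition, $E(\Psi\mid w_A)=E(F\mid w_A)$ whenever $|A|\le k$. Therefore
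$$\frac{\Lambda+(\omega-\Psi)\Gamma}{1+\omega}$$
is a probability law whose margins of order $k$ are exactly standard normal. Its distance from $\Lambda$ is at most $\omega$.

Finally, the replacement in Step 1 preserves each tail probability, and (A.6) bounds the univariate relative densities of $\Lambda$ by 2. Thus $\Lambda$ is within $2m\Pr(|Z|>\log m)$ of the law of $W$. All operations used are measurable in $X$. ∎

### A.4 Proof of Theorem 2

Suppose that laws $\mathbb P_1,\ldots,\mathbb P_J$ have densities $L_p$ relative to a common probability law. For any selector $\hat p$ and any $s$, splitting according to whether $\log L_p\le s$ gives
$$\frac1J\sum_p\mathbb P_p(\hat p=p)\le\frac{e^s}{J}+\max_p\mathbb P_p(\log L_p>s). \tag{A.7}$$
We use the alternatives $\beta=te_p$. It suffices to prove the conclusion along a further subsequence of any given subsequence.

*The first term of (8).* Use the full model, with $J=P$ and reference parameter $\beta=0$. Under $\mathbb P_p$, the log-likelihood ratio has mean $n\mu^2/2$ and variance at most $n\mu^2+n\mu^4/2$. If $n\le(1-\varepsilon)n_{\rm full}$, the mean is at most $(1-\varepsilon)\log P$ and the variance is $o(\log^2P)$. Take $s=(1-\varepsilon/2)\log P$ in (A.7).

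*The second term of (8).* Suppose that $nD_k(\mu)\le(1-\varepsilon)\log(P\wedge m)$. If $\mu\to0$, Lemma 1 reduces this to the previous case with $\varepsilon/2$. We may therefore assume that $\mu\to\mu_0\in(0,\infty]$. Then $n=O(\log m)$. Since $n\to\infty$, Lemma 1 also gives $\mu=m^{o(1)}$.

Adding independent $N(0,\Sigma-\sigma^2I)$ noise turns errors with margins $N(0,\sigma^2I)$ into errors satisfying (1), and cannot make selection easier. By Assumption 3, $t\sqrt m/\sigma\sim\mu$. By Lemma 1, replacing $\mu$ with this quantity changes $D_k$ by a factor $1+o(1)$. After rescaling and slightly reducing $\varepsilon$, we may take $\Sigma=I$ and $\mu=t\sqrt m$.

Put $\delta=\varepsilon/4$ and $J=\lfloor(P\wedge m)^{1-\delta}\rfloor$. We choose a $(\mu/a)$-pair $(Q,R)$ as follows.

- If $\mu_0<\infty$, take a fixed $a<1$ close to one. Lemma A.1(i) gives a pair with bounded log-likelihood ratio and $\mathrm{KL}(Q\|R)\le(1+\varepsilon/2)D_k(\mu)$.
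- If $\mu_0=\infty$, take $a=1/2$. Lemma A.1(ii) gives a pair with $\log(dQ/dR)\le(1+\varepsilon/2)D_k(\mu)$ eventually.

Consider an auxiliary experiment with independent observations $\zeta_{iq}$, for $i\le n$ and $q\le J$. Under hypothesis $p$, let $\zeta_{ip}\sim Q$ and $\zeta_{iq}\sim R$ for $q\ne p$. Use as reference the law with every entry drawn from $R$, and take $s=(1-3\varepsilon/8)\log(P\wedge m)$ in (A.7). Then $e^s/J\to0$.

If $\mu_0=\infty$, then $\log L_p\le(1-\varepsilon/2)\log(P\wedge m)$. If $\mu_0<\infty$, this bound holds for the mean of $\log L_p$, and its variance is $O(n)=O\{\log(P\wedge m)\}$. In both cases the average success probability of every selector tends to zero.

We now embed this experiment in the regression model. Draw $X_i$ independently of the $\zeta_{iq}$, and form $V_i$ from its first $J$ columns. When these columns are regular, set
$$Y_i=V_i\zeta_i+(I-V_iV_i')^{1/2}g_i,$$
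with independent standard normal vectors $g_i$. Otherwise set $Y_i=0$. This randomization does not depend on the hypothesis, so it cannot improve the success probability.

Under hypothesis $p$ and for regular designs,
$$Y_i-tx_{ip}=V_i\xi_i+(I-V_iV_i')^{1/2}g_i,\qquad \xi_i=\zeta_i-(\mu/a)e_p.$$
The vector $\xi_i$ satisfies the conditions of Lemma A.2. Replace the conditional error law by the corrected law from that lemma, and use $N(0,I)$ errors for irregular designs. The result belongs to $\mathcal Q_k$. The law of the whole sample changes in total variation by at most $n(m^{-\delta/5}+1/m)\to0$. ∎

### A.5 Proof of Proposition 1

Apply Lemma A.2 with $a=\delta=1/2$ and $J=\lfloor\sqrt m\rfloor$. Draw every $\xi_{ip}$ from the law $R$ constructed in Lemma A.1(ii) at $\mu=n$, and use normal errors for irregular designs. Since $n=m^{o(1)}$, the correction changes the law of the sample by $o(1)$. We may therefore work with the uncorrected errors.

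The law $R$ gives mass at least $cn^{-r}$ to $\{|z|\ge n/2\}$, and $Jn^{-r}\to\infty$. With probability tending to one, there is thus a first index $p$ with $|\xi_{1p}|\ge n/2$. This index is independent of the designs and of the other clusters. We have
$$\frac{x_{1p}'Y_1}{\sqrt m}=\frac{\xi_{1p}\|x_{1p}\|^2}{2m}+O_p(1),$$
because the terms from other columns have variance $O(Jn^2/m)=o(1)$ and the Gaussian term is $O_p(1)$. The other clusters contribute $O_p(\sqrt n)$ in total.

Hence $|\sum_ix_{ip}'Y_i|\ge n\sqrt m/5$ with probability tending to one. Also $\sum_i\|x_{ip}\|^2=nm\{1+o_p(1)\}$. Including $p$ then lowers RSS by at least $n/30$, whereas the penalty in (9) is $o(n)$. ∎
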